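# A Short Proof of the Strict Saddle Property for Matrix Sensing over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen and Lavaei stated that the regularized problem of matrix sensing over graphs (MSoG) has the strict saddle property with high probability when the ground truth is incoherent and the $\Omega$-RIP constant is below $1/16$. We give a short proof of their theorem whose only non-elementary ingredient is the matrix Bernstein inequality. The proof tests the Hessian along a direction that is orthogonal to every penalized row. It needs no a priori bound on critical points, no separate sampling estimates near and far from the ground truth, and no bound on the second derivative of the scalar penalty. The argument also saves a factor of the rank in the sampling rate and allows every gradient tolerance and every sufficiently large regularization weight.

## 1 Introduction

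Many estimation problems ask for a positive semi-definite (PSD) matrix $M^*\in\mathbb R^{n\times n}$ of rank $r$, known only through a loss function $F$ that it minimizes. The Burer–Monteiro approach applies local search to

$$\min_{U\in\mathbb R^{n\times r}}F(UU^\top).$$

Its success is commonly explained by the *strict saddle property*: away from the solutions, either the gradient is large or the Hessian has a negative direction. We first recall how this property is established for the two problem classes that MSoG combines.

### 1.1 Matrix sensing and restricted isometry

In matrix sensing, the Hessian of $F$ is close to the identity on low-rank matrices. This is the Restricted Isometry Property (RIP). Ge, Jin and Zheng [5] proved the strict saddle property by testing both derivatives along $\Delta=U-Z$, where $Z$ is a factor of $M^*$ nearest to $U$. Recent work gives sharp thresholds [9] and weaker isometry assumptions [8]. These results require a uniform lower isometry bound, which fails under entrywise sampling; see [8, Remark 1.8].

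### 1.2 Matrix completion and incoherence

In matrix completion, only the entries in a random set $\Omega$ are observed, and $M^*$ must be spread over many entries.

**Definition 1** (Incoherence [3]). *The matrix $M^*$ is $\mu$-incoherent if the orthogonal projector onto its range has all diagonal entries at most $\mu r/n$.*

**Definition 2** (Bernoulli sampling). *The set $\Omega\subset[n]\times[n]$ has sampling rate $p$ if it contains each pair independently with probability $p$. We also allow the undirected version, in which $(i,j)$ and $(j,i)$ are drawn together.*

The landscape results of [5, 6] use a penalty on long rows of $U$. The proof in [5] has three stages. It bounds the rows of approximate critical points, proves concentration separately for small and large $\Delta$, and estimates the Hessian of the penalty. Chen and Li [4] instead controlled the sampling error by a deterministic spectral inequality and charged part of it to the penalty. All three papers treat the squared loss with a penalty weight of a prescribed order.

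Zhang, Chen and Lavaei [11] introduced MSoG, which allows a general loss of the sampled entries. Their proof is the only one we know for this problem. It follows the three stages above in six lemmas, and draws on Lemmas 10, 11, 35 and 39 of [5].

### 1.3 Motivating example: A row just above the threshold

The scalar penalty of [11], with parameters $\alpha,\lambda>0$, is

$$\rho(x):=\lambda\int_{-1}^1\big[(x+\alpha y-10\alpha)_++9\alpha\big]^4(1-|y|)\,dy .$$

It is twice continuously differentiable. Differentiating under the integral gives

$$\rho'\ge0,\qquad \rho'=0\ \text{ on }[0,9\alpha],\qquad \rho'(x)\ge4\lambda(x-2\alpha)^3\ge\lambda x^3\ \text{ for }x\ge11\alpha. \tag{1}$$

The regularizer is $g(U):=\sum_i\rho(\|u_i\|)$, where $u_i$ is the $i$-th row of $U$.

As $s\downarrow0$, the value $\rho'(9\alpha+s)$ has order $s^2$, whereas $\rho''(9\alpha+s)$ has order $s$. A row slightly longer than $9\alpha$ therefore contributes a positive amount to $[\nabla^2g(U)](\Delta,\Delta)-4\langle\nabla g(U),\Delta\rangle$. Lemma 5 of [11] argues row by row that this expression is nonpositive, so that argument does not apply to $\rho$ as defined. We avoid the issue by choosing a direction along which $\rho''$ does not appear.

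### 1.4 Problem formulation and contributions

Let $M_\Omega$ agree with $M$ on $\Omega$ and vanish elsewhere. The regularized MSoG problem is

$$\min_{U\in\mathbb R^{n\times r}}\ \ell(U):=F(UU^\top)+g(U),\qquad F(M):=\frac1p f(M_\Omega;M^*_\Omega). \tag{2}$$

We work under the hypotheses of [11].

**Assumption 1.** *The matrix $M^*$ is PSD, has rank $r$ and is $\mu$-incoherent. The set $\Omega$ has sampling rate $p$.*

**Assumption 2.** *The function $F$ is twice continuously differentiable and has a global minimum at $M^*$. In particular, $\nabla F(M^*)=0$.*

**Theorem 1** (Informal). *Suppose that the $\Omega$-RIP constant is at most $1/16$ and $np\gtrsim\mu^2r^2(\kappa^*)^2\log n$, where $\kappa^*$ is the condition number of $M^*$. For a suitable $\alpha$ and all sufficiently large $\lambda$, problem (2) has the strict saddle property with high probability.*

Apart from a standard polarization step, the proof consists of one sampling estimate, one computation with $r\times r$ matrices, and a short argument combining them.

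Several ideas are borrowed. The gradient direction $\Delta$ and the use of $U^\top Z\succeq0$ follow [5]. The spectral bound in Lemma 2, and its absorption by the penalty, come from [4]. The ground truth serves as a direction of negative curvature in the rank-one analyses of [6, 7]. Directions orthogonal to the rows are standard in optimization over products of spheres [1]. Our contribution is the projected direction of Lemma 3 and its correction (9), which allow these ideas to work together.

### 1.5 Notation

Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. The rows of $U,Z,A,V,\Delta$ are $u_i,z_i,a_i,v_i,\Delta_i$, viewed as column vectors. The nonzero eigenvalues of $M^*$ are $\sigma_1^*\ge\dots\ge\sigma_r^*$, and $\kappa^*:=\sigma_1^*/\sigma_r^*$. The set of global minimizers of (2) is $\mathcal X^*$. We set

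$$\langle K,L\rangle_\Omega:=\frac1p\langle K_\Omega,L_\Omega\rangle,\quad \|K\|_\Omega^2:=\langle K,K\rangle_\Omega,\quad \zeta:=\sqrt{\frac{\mu r\sigma_1^*}{n}},\quad \tau:=6\sqrt{\frac{n\log n}{p}}.$$

A *factor* of $M^*$ is a matrix $Z\in\mathbb R^{n\times r}$ with $ZZ^\top=M^*$. Every factor satisfies $\|z_i\|^2=M^*_{ii}\le\zeta^2$. The symbol $O(\cdot)$ hides only absolute constants.

## 2 The $\Omega$-RIP Condition

**Definition 3** ($\Omega$-RIP [11]). *The loss satisfies the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition if, for all $M,K$ of rank at most $2r$,*

$$(1-\delta)\|K\|_\Omega^2\le[\nabla^2F(M)](K,K)\le(1+\delta)\|K\|_\Omega^2 .$$

As with the classical RIP [2], polarization gives a bilinear version.

**Lemma 1.** *Under this condition, if $M$ has rank at most $2r$ and $K,L$ have rank at most $r$, then*

$$\big|[\nabla^2F(M)](K,L)-\langle K,L\rangle_\Omega\big|\le\delta\|K\|_\Omega\|L\|_\Omega .$$

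*Proof.* Apply Definition 3 to $sK\pm s^{-1}L$ and subtract. This bounds the left side by $\frac\delta2(s^2\|K\|_\Omega^2+s^{-2}\|L\|_\Omega^2)$. Take the infimum over $s>0$. $\square$

## 3 Theoretical Results

### 3.1 Global landscape

**Definition 4** (Strict saddle property). *Problem (2) is $(\theta,\beta,\gamma)$-strict saddle if every $U$ satisfies $\operatorname{dist}(U,\mathcal X^*)\le\theta$, or $\|\nabla\ell(U)\|\ge\beta$, or $\lambda_{\min}[\nabla^2\ell(U)]\le-\gamma$.*

The following theorem is proved in the appendix.

**Theorem 2.** *There is an absolute constant $\eta\in(0,1/2]$ with the following property. Suppose that Assumption 1 holds and*

$$\zeta\le\eta\alpha,\qquad \tau\alpha^2\le\eta\sigma_r^*,\qquad \tau\le\eta\lambda. \tag{3}$$

*Then, with probability at least $1-6n^{-4}$, for every loss satisfying Assumption 2 and the $(1/16,\Omega)$-RIP$_{2r,2r}$ condition, and for every $U\in\mathbb R^{n\times r}$,*

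$$\|\nabla\ell(U)\|\ge\frac{\sigma_r^*}{2500}\operatorname{dist}(U,\mathcal X^*)\qquad\text{or}\qquad\lambda_{\min}[\nabla^2\ell(U)]\le-\frac{\sigma_r^*}{360}.$$

The $\Omega$-RIP condition is needed only for the set $\Omega$ that is actually drawn.

### 3.2 Recovering the original theorem

**Corollary 1.** *Fix constants $c_1\ge\eta^{-2}$ and $c_2>0$, and let $C_0$ be large enough in terms of them. Suppose that Assumptions 1–2 and the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition hold, with*

$$\alpha^2=c_1\frac{\mu r\sigma_1^*}{n},\qquad\lambda\ge\frac{c_2n}{\mu r\kappa^*},\qquad np\ge C_0\mu^2r^2(\kappa^*)^2\log n,\qquad\delta\le\frac1{16}.$$

*Then, with probability at least $1-6n^{-4}$, problem (2) is $(2500\epsilon/\sigma_r^*,\ \epsilon,\ \sigma_r^*/360)$-strict saddle for every $\epsilon>0$.*

*Proof.* The sampling condition gives $\tau\le6n/(\sqrt{C_0}\,\mu r\kappa^*)$. Hence (3) holds once $\sqrt{C_0}\ge6\eta^{-1}\max\{c_1,1/c_2\}$, and Theorem 2 applies. $\square$

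Corollary 1 contains Theorem 3 of [11]. That theorem uses the same order of $\alpha$ and assumes

$$\lambda=\Theta\!\left[\frac{(\sqrt\mu+\sqrt n\,\delta)n}{\sqrt\mu\, r}\right],\qquad np\ge\Theta[\mu^2r^3(\kappa^*)^2\log n],\qquad\delta<\frac1{16}.$$

This $\lambda$ is at least a constant multiple of $n/r$, so the corollary applies. The conclusion in [11] is the $(\Theta(\epsilon/\sigma_r^*),\epsilon,\Theta(\epsilon^2/\sigma_r^*))$-strict saddle property for a small $\epsilon$. It follows for every $\epsilon\le\sigma_r^*$, since then $\epsilon^2/\sigma_r^*\le\sigma_r^*$.

## 4 Conclusion

The strict saddle property of MSoG follows from a gradient test along $\Delta$ and a Hessian test along a corrected projection of the ground truth factor. The penalty enters only through its smoothness and (1). We have not optimized the constants or the logarithmic factor. For the squared loss, [4] excludes spurious local minima at a slightly smaller sampling rate. The best $\Omega$-RIP threshold is not determined here.

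# Appendix

Given $U$, choose a factor $Z$ of $M^*$ for which $U^\top Z$ is symmetric and PSD. Such a factor exists by the polar decomposition. Define

$$\Delta:=U-Z,\qquad E:=UU^\top-M^*=U\Delta^\top+\Delta Z^\top,\qquad m:=\big(\|U\Delta^\top\|^2+\|\Delta Z^\top\|^2\big)^{1/2}.$$

Since $Z^\top Z\succeq\sigma_r^*I$ and $\Delta\Delta^\top=U\Delta^\top-Z\Delta^\top$, we have

$$\sigma_r^*\|\Delta\|^2\le m^2,\qquad \max\{\|E\|,\|\Delta\Delta^\top\|\}\le\|U\Delta^\top\|+\|\Delta Z^\top\|\le\sqrt2\,m. \tag{4}$$

By Assumption 2, (1) and (3), the matrix $Z$ minimizes both terms of $\ell$. Thus $\operatorname{dist}(U,\mathcal X^*)\le\|\Delta\|$. Theorem 2 is trivial when $\Delta=0$, so we assume $m>0$.

With $h(U):=F(UU^\top)$ and $G:=\nabla F(UU^\top)$, the chain rule gives

$$\begin{aligned}\langle\nabla h(U),V\rangle&=\langle G,UV^\top+VU^\top\rangle,\\ [\nabla^2h(U)](V,V)&=2\langle G,VV^\top\rangle+[\nabla^2F(UU^\top)](UV^\top+VU^\top,\,UV^\top+VU^\top).\end{aligned} \tag{5}$$

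## A Proof of Theorem 2

We begin with the only probabilistic step. Given a factor $Z$ and numbers $d_1,\dots,d_n\ge0$, call an $n\times r$ matrix *dominated* if its $i$-th row has norm at most $d_i$ for every $i$. Call a product $B_1B_2^\top$ *admissible* if one of $B_1,B_2$ is dominated and the other is dominated or equal to $Z$.

**Lemma 2.** *Under (3), with probability at least $1-6n^{-4}$, for all factors $Z$, all $d_1,\dots,d_n\ge 0$ and all admissible $K,L$,*

$$|\langle K,L\rangle_\Omega-\langle K,L\rangle|\le\tau\sum_i d_i^2(\zeta^2+d_i^2).$$

*Proof.* Let $W_{ij}:=p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1$. We claim that, with the stated probability, the $2n+1$ matrices

$$W,\qquad\zeta^{-2}\sum_iW_{ij}z_iz_i^\top,\qquad\zeta^{-2}\sum_iW_{ji}z_iz_i^\top\qquad(j\in[n]) \tag{6}$$

all have operator norm at most $\tau$. These norms do not depend on the choice of factor.

The matrix Bernstein inequality [10, Theorem 1.6] concerns independent centered matrices $Y_k$ with at most $n$ rows and columns. If $\|Y_k\|_{\rm op}\le R$ and both $\sum_k\mathbb EY_kY_k^\top$ and $\sum_k\mathbb EY_k^\top Y_k$ are $\preceq\nu I$, it states that

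$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|_{\rm op}\ge\tau\Big)\le2n\exp\Big(-\frac{\tau^2/2}{\nu+R\tau/3}\Big).$$

In either sampling model, each matrix in (6) is such a sum with $R=1/p$ and $\nu=n/p$. By (3), $\tau\le\sigma_r^*/\zeta^2\le n$, so $\nu+R\tau/3\le3n/p$. Each failure probability is therefore at most $2n^{-5}$, and a union bound proves the claim.

Now let $K=B_1B_2^\top$ and $L=B_3B_4^\top$, and write $b_{k,i}$ for the rows of $B_k$. Then

$$\langle K,L\rangle_\Omega-\langle K,L\rangle=\sum_{i,j}W_{ij}\langle b_{1,i}\otimes b_{3,i},\ b_{2,j}\otimes b_{4,j}\rangle .$$

If each of the pairs $(B_1,B_3)$ and $(B_2,B_4)$ contains a dominated matrix, both tensors with index $i$ have squared norm at most $d_i^2(\zeta^2+d_i^2)$. The bound then follows from $\|W\|_{\rm op}\le\tau$.

Otherwise one pair is $(Z,Z)$ and both members of the other are dominated. Say $B_1=B_3=Z$, the other case being symmetric. The sum equals $\sum_jb_{2,j}^\top\big(\sum_iW_{ij}z_iz_i^\top\big)b_{4,j}$, whose absolute value is at most $\tau\zeta^2\sum_jd_j^2$. $\square$

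The next lemma is pure linear algebra. It concerns the quantities

$$\begin{aligned}\Phi&:=2\langle E,U\Delta^\top\rangle-\tfrac{\sqrt2}{8}\,m\|U\Delta^\top\|,\\ \Psi(V)&:=2\langle E,VV^\top\rangle+\tfrac{\sqrt2}{8}\,m\|VV^\top\|+\tfrac{17}{4}\|UV^\top\|^2 .\end{aligned}$$

Up to sampling errors, $\Phi$ will be a lower bound on the slope of $h$ along $\Delta$, and $\Psi(V)$ an upper bound on its curvature along $V$.

**Lemma 3.** *Let $\Pi$ be the spectral projector of $Z^\top Z-5U^\top Z$ for its positive eigenvalues, and let $A:=Z\Pi$. Then $\Phi\ge-m^2/5$ and $\|A\|\le\frac54\|\Delta\|$. Moreover, at least one of the following holds:*

*(a) $\Phi\ge m^2/1250$;*

*(b) $\Psi(A)\le-m^2/20$, and $\|AA^\top\|$, $\|UA^\top\|$, $\|\Delta A^\top\|$ are at most $2m$.*

*Proof.* By scaling $U$ and $Z$ together, assume $m=1$. Put

$$Q:=Z^\top Z,\qquad C:=U^\top Z,\qquad S:=\Delta^\top\Delta,\qquad X:=U^\top\Delta .$$

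The first three matrices are PSD. We have $U^\top U=C+X$, so $X$ is symmetric, and $Q=C+S-X$. Let $c:=\langle C,S\rangle\ge0$, $w:=\|U\Delta^\top\|$ and $\phi:=\langle E,U\Delta^\top\rangle$. Expanding gives

$$\begin{aligned}w^2&=c+\langle X,S\rangle,\\ 1&=w^2+\langle Q,S\rangle=2c+\|S\|^2,\\ \phi&=w^2+\langle X,X-S\rangle=c+\|X\|^2 .\end{aligned}$$

In particular, $\|S\|\le1$ and $\Phi=2\phi-\frac{\sqrt2}8w\ge-\frac15$. By Cauchy–Schwarz,

$$w^4\le(c+\|X\|^2)(c+\|S\|^2)\le\phi. \tag{7}$$

Let $Q_1:=\Pi Q\Pi=A^\top A$, $C_1:=\Pi C\Pi$ and $q:=\|Q_1\|=\|AA^\top\|$. The matrix $N:=Q_1-5C_1$ is the positive part of $Q-5C$, and

$$0\preceq5C_1\preceq Q_1,\qquad0\preceq N\preceq Q_1,\qquad(I-\Pi)Q\Pi=5(I-\Pi)C\Pi. \tag{8}$$

Hence $\frac45\|A\|^2\le\operatorname{tr}(Q_1-C_1)=-\langle A,\Delta\rangle$, which gives $\|A\|\le\frac54\|\Delta\|$.

**Case I: $\phi\ge1/25$.** By (7), $w\le\phi^{1/4}\le25^{3/4}\phi$. Thus $\Phi\ge2\phi\big(1-\sqrt{250/256}\big)\ge\phi/50$, and (a) holds.

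**Case II: $\phi<1/25$.** Now $c\le\frac1{25}$, $\|X\|\le\frac15$ and $w^2\le\frac15$. Since $S$ is PSD with $\|S\|\le1$,

$$\|N\|\ge\langle N,S\rangle\ge\langle Q-5C,S\rangle=1-w^2-5c\ge\tfrac35 .$$

From (8) we obtain

$$\begin{aligned}\langle E,AA^\top\rangle&=\|C\Pi\|^2-\|Q\Pi\|^2\le\|C_1\|^2-q^2\le\tfrac15\langle C_1,Q_1\rangle-q^2,\\ \|UA^\top\|^2&=\langle C+X,Q_1\rangle\le\langle C_1,Q_1\rangle+\tfrac15q,\\ 0\le5\langle C_1,Q_1\rangle&=q^2-\langle N,Q_1\rangle\le q^2-\|N\|^2\le q^2-\tfrac9{25}.\end{aligned}$$

Because $\frac25+\frac{17}4\le5$ and $\frac{\sqrt2}8+\frac{17}{20}\le\frac{11}{10}$, it follows that

$$\Psi(A)\le5\langle C_1,Q_1\rangle-2q^2+\tfrac{11}{10}q\le-q^2+\tfrac{11}{10}q-\tfrac9{25}\le-\tfrac1{20}.$$

Finally, $\frac45q^2\le\langle Q-C,Q_1\rangle=\langle S-X,Q_1\rangle\le\frac65q$, so $q\le\frac32$. The bounds $\|UA^\top\|^2\le(q^2+q)/5$ and $\|\Delta A^\top\|^2=\langle S,Q_1\rangle\le q$ complete (b). $\square$

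We now combine the lemmas.

*Proof of Theorem 2.* Work on the event of Lemma 2. The implied constants below do not depend on $\eta\le1/2$, which is chosen small at the end.

**Step 1: The direction and the regularizer.** Take $A=Z\Pi$ from Lemma 3, so that $\|a_i\|\le\zeta$. Call row $i$ *long* if $\|u_i\|\ge\alpha$. By (1), only long rows contribute to the derivatives of $g$. A long row satisfies $\|z_i\|\le\zeta\le\eta\|u_i\|$, and hence

$$\langle\Delta_i,u_i\rangle\ge\tfrac12\|u_i\|^2,\qquad\|\Delta_i\|\le2\|u_i\| .$$

Define

$$V:=A-T\Delta,\qquad T:=\operatorname{diag}(t_i),\qquad t_i:=\begin{cases}\langle a_i,u_i\rangle/\langle\Delta_i,u_i\rangle&\text{if row $i$ is long},\\0&\text{otherwise}.\end{cases} \tag{9}$$

On long rows, $v_i\perp u_i$ and $|t_i|\le2\zeta/\|u_i\|$. Consequently $\|T\|_{\rm op}\le2\eta$, $\|V\|\le3\|\Delta\|$, and $\|v_i\|\le5\zeta$ for all $i$.

Let $\Gamma:=\sum_i\rho'(\|u_i\|)\|u_i\|\ge0$. On long rows, $\|u_i+sv_i\|^2=\|u_i\|^2+s^2\|v_i\|^2$, so no term involving $\rho''$ arises along $V$. We get

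$$\begin{aligned}\langle\nabla g(U),\Delta\rangle&=\sum_{i\text{ long}}\frac{\rho'(\|u_i\|)}{\|u_i\|}\langle\Delta_i,u_i\rangle\ge\frac\Gamma2,\\ [\nabla^2g(U)](V,V)&=\sum_{i\text{ long}}\frac{\rho'(\|u_i\|)}{\|u_i\|}\|v_i\|^2\le25\eta^2\Gamma.\end{aligned} \tag{10}$$

**Step 2: The sampling error.** Take $d_i:=\max\{\|\Delta_i\|,\|v_i\|\}$. Then $d_i=O(\alpha)$ if $\|u_i\|\le11\alpha$, and $d_i=O(\|u_i\|)$ otherwise. Therefore

$$\tau\sum_id_i^2(\zeta^2+d_i^2)\le O(\tau\alpha^2)\|\Delta\|^2+O(\tau)\sum_{\|u_i\|>11\alpha}\|u_i\|^4\le O(\eta)(m^2+\Gamma),$$

where the last step uses (3), (4) and (1).

Each matrix in

$$\mathcal K:=\{U\Delta^\top,\ \Delta U^\top,\ \Delta Z^\top,\ UV^\top,\ VU^\top,\ VV^\top\}$$

has rank at most $r$. Since $U=Z+\Delta$, each is also a sum of at most two admissible products. For $K,L\in\mathcal K$, Lemma 2 thus gives

$$|\langle K,L\rangle_\Omega-\langle K,L\rangle|\le O(\eta)(m^2+\Gamma),\qquad\|K\|_\Omega\le\|K\|+O(\sqrt\eta)\sqrt{m^2+\Gamma}. \tag{11}$$

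As $\nabla F(M^*)=0$, we have $\langle G,K\rangle=\int_0^1[\nabla^2F(M^*+sE)](E,K)\,ds$. Here $M^*+sE=(1-s)M^*+sUU^\top$ has rank at most $2r$. Applying Lemma 1 to each summand of $E=U\Delta^\top+\Delta Z^\top$ yields

$$|\langle G,K\rangle-\langle E,K\rangle_\Omega|\le\tfrac1{16}\big(\|U\Delta^\top\|_\Omega+\|\Delta Z^\top\|_\Omega\big)\|K\|_\Omega .$$

By (4) and (11), every $K\in\mathcal K$ with $\|K\|=O(m)$ therefore satisfies

$$|\langle G-E,K\rangle|\le\tfrac{\sqrt2}{16}\,m\|K\|+O(\sqrt\eta)(m^2+\Gamma). \tag{12}$$

**Step 3: The gradient.** Use (12) with $K=U\Delta^\top$ and $K=\Delta U^\top$. Together with (5) and (10), this gives, for small enough $\eta$,

$$\langle\nabla\ell(U),\Delta\rangle\ge\Phi+\frac\Gamma2-O(\sqrt\eta)(m^2+\Gamma)\ge\Phi+\frac\Gamma4-\frac{m^2}{2500}.$$

The right side is at least $m^2/2500$ if Lemma 3(a) holds. The same is true if $\Gamma\ge m^2$, because $\Phi\ge-m^2/5$. In both cases (4) gives $\|\nabla\ell(U)\|\ge\sigma_r^*\|\Delta\|/2500$, which implies the first alternative of the theorem.

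**Step 4: The Hessian.** In the remaining case, Lemma 3(b) holds and $\Gamma<m^2$. By (9), (4) and (b),

$$\|UV^\top-UA^\top\|\le2\eta m,\qquad\|VV^\top-AA^\top\|\le4\eta\|\Delta A^\top\|+4\eta^2\|\Delta\Delta^\top\|=O(\eta)m .$$

Thus $\|UV^\top\|$ and $\|VV^\top\|$ are $O(m)$, and $\Psi(V)\le\Psi(A)+O(\eta)m^2$.

In the Hessian formula (5), bound the first term by (12). By Definition 3 and (11), the second term is at most

$$\tfrac{17}{16}\big(\|UV^\top\|_\Omega+\|VU^\top\|_\Omega\big)^2\le\tfrac{17}4\|UV^\top\|^2+O(\sqrt\eta)m^2 .$$

Adding (10), we obtain, for small enough $\eta$,

$$[\nabla^2\ell(U)](V,V)\le\Psi(V)+O(\sqrt\eta)m^2\le-\frac{m^2}{20}+O(\sqrt\eta)m^2\le-\frac{m^2}{40}.$$

In particular, $V\ne0$. Since $\|V\|^2\le9\|\Delta\|^2\le9m^2/\sigma_r^*$, we conclude that $\lambda_{\min}[\nabla^2\ell(U)]\le-\sigma_r^*/360$. $\square$
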